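# A SHORT PROOF OF SUFFICIENT CONDITIONS FOR LOCALLY OPTIMAL OFFERS IN ELECTRICITY MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator in an electricity pool chooses a monotone offer curve, and its expected profit is a line integral along that curve. Anderson and Xu [*SIAM J. Control Optim.*, 41 (2002), pp. 1212–1228] gave sufficient conditions for the local optimality of a curve with finitely many increasing, horizontal, and vertical sections. We reduce their conditions to one statement about a compact family of averages. The theorem then follows from the mean value theorem, with a quadratic growth estimate in addition. Like the original proof, ours takes the data to be smooth near the curve, compares curves with the same ends, and needs a strict inequality at the ends of increasing sections. Examples show that the theorem is false if either of the last two conventions is dropped. We also adapt the proof to ends that slide along a level curve of the market distribution function, where the conditions acquire a weight.

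**Key words.** electricity markets, offer curve, sufficient conditions, monotonicity constraint, quadratic growth

**AMS subject classifications.** 90C46, 49K30

## 1. Introduction.

A generator selling into a pool must say in advance how much power it will supply at each price. Its offer is a monotone curve in the (quantity, price) plane, and the point of the curve at which it is dispatched depends on demand and on rival offers. Anderson and Philpott [2] expressed the expected profit as a line integral along this curve. They also observed that, by Green's theorem, two offers can be compared by integrating a scalar function $Z$ over the region between them.

Where an optimal curve increases in both coordinates, it follows the locus $Z=0$. On horizontal and vertical sections the monotonicity constraint binds, and $Z$ may change sign along the curve. Anderson and Xu [3, Theorem 6] found second order conditions under which such a curve is locally optimal. They cut the region between the curve and a competitor along lines of slope $-1$, and integrate $Z$ over slices parallel to each horizontal or vertical section. To determine the sign of these integrals, they choose three small constants in succession, place six requirements on the last, and distinguish four cases according to where a slice begins. We know of no other proof of their theorem.

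We keep their slices and remove the estimates, by means of two observations. First, if every displacement is measured in the direction $(-1,1)$, their horizontal and vertical inequalities both say that $Z_p-Z_q$ has a positive average. Second, if the integral over a slice is replaced by the average over it, then corners and points of increasing sections become slices of length zero, and all the slices form one compact family. A single limiting argument then treats them together.

The tools are familiar. The parametrization of a monotone curve by the sum of its coordinates is due to Minty [6]; see also Alberti and Ambrosio [1]. The limiting argument is of the kind commonly used for second order sufficiency [5]. Working one level at a time with a monotone function is the method of Nöldeke and Samuelson [7] in screening theory. In that literature, Toikka [8] and Augias [4] characterize global optima under concavity, separability, or ordering hypotheses, which are not assumed here.

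Section 2 introduces the coordinates. Section 3 states and proves the theorem, making explicit three conventions on which the proof in [3] relies: smoothness near the curve, common ends, and nondegeneracy at the ends of increasing sections. These two sections are complete in themselves and use no result of [2] or [3]. Section 4 extends the argument to jumps of $Z$ in the end sections and to sliding ends. Section 5 shows that the printed theorem is false without the second or the third convention.

## 2. Problem formulation and coordinates.

An *offer curve* is a continuous curve $\mathbf s=(x,y)$ in $[0,q_M]\times[0,p_M]$ with nondecreasing components. The profit $R(q,p)$ is continuously differentiable. The market distribution function $\psi(q,p)\in[0,1]$ is continuous, and is continuously differentiable on $\Psi=\{0<\psi<1\}$. The objective to be maximized is
$$v(\mathbf s)=\int_{\mathbf s}R\,d\psi .$$
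Put $Z=R_q\psi_p-R_p\psi_q$ on $\Psi$ and $Z=0$ elsewhere. We fix an offer curve $\mathbf s$ and measure closeness to it by the Hausdorff distance.

*Assumption* 1. In a neighborhood of $\mathbf s$, $\psi$ is Lipschitz and $Z$ is continuously differentiable.

When $\mathbf s$ lies in $\Psi$, this follows from the first sentence of Assumption 1 in [3]. A curve with the same ends as $\mathbf s$ stays in the rectangle having those ends as opposite corners. Hence it is enough that $Z$ has a continuously differentiable continuation from the interior of that rectangle, and we then write $Z$ for the continuation.

Since $q+p$ increases strictly along an offer curve, we use
$$t=q+p-x(0)-y(0)\in[0,T]$$
as the parameter, both for $\mathbf s$ and for its competitors. The components are then Lipschitz, with $x'+y'=1$ almost everywhere. Define
$$\mathbf e=(-1,1),\qquad z(t,r)=Z(\mathbf s(t)+r\mathbf e),\qquad w(t)=\int_0^t z(\tau,0)\,d\tau .$$
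Thus $w$ is the integral of $Z\,(dq+dp)$ along $\mathbf s$, as in [3], and $z_r=Z_p-Z_q$.

LEMMA 1. *Let Assumption 1 hold, and let $\tilde{\mathbf s}$ be an offer curve with the same ends as $\mathbf s$. Then $\tilde{\mathbf s}(t)=\mathbf s(t)+h(t)\mathbf e$, where $h$ is continuous and $h(0)=h(T)=0$. Moreover,*

(a) *$h$ is nondecreasing on intervals where $\mathbf s$ is horizontal, and nonincreasing on intervals where $\mathbf s$ is vertical;*

(b) *$|h|$ is at most the distance between the two curves;*

(c) *if this distance is small enough, then*
$$v(\mathbf s)-v(\tilde{\mathbf s})=\int_0^T\!\!\int_0^{h(t)}z(t,r)\,dr\,dt. \tag{1}$$

*Proof.* Since $\tilde x+\tilde y=x+y$, we can set $h=\tilde y-y=x-\tilde x$. These two expressions give (a).

If $h(t)>0$, the points of $\mathbf s$ with parameter at most $t$ lie at least $h(t)$ below $\tilde{\mathbf s}(t)$, and the others lie at least $h(t)$ to its right. The case $h(t)<0$ is symmetric, so (b) holds.

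By Green's theorem, $v(\mathbf s)-v(\tilde{\mathbf s})$ is the integral of $Z$ over the region between the curves, counted with the sign of $h$. (Apply it to mollifications of $R$ and $\psi$ and pass to the limit. The line integrals converge because $\int R\,d\psi=[R\psi]-\int\psi\,dR$, and the area integrands converge boundedly almost everywhere to $Z$.) The map $(t,r)\mapsto\mathbf s(t)+r\mathbf e$ is injective and Lipschitz, with Jacobian $x'+y'=1$. This gives (1). ∎

## 3. Sufficient conditions.

Let $0=t_0<t_1<\dots<t_M=T$, and suppose that each *section* $[t_{i-1},t_i]$ of $\mathbf s$ is horizontal, vertical, or *increasing*, meaning strictly increasing in both components. A *turning point* is a $t_i$ that separates sections of different kinds. A *run* is a maximal interval on which $\mathbf s$ is horizontal, or one on which it is vertical. Each end of a run is therefore $0$, $T$, or a turning point. In the following statement, $Z$ and its derivatives are evaluated on $\mathbf s$.

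THEOREM 2. *Let Assumption 1 hold, let $w(t_1)=\dots=w(t_{M-1})=w_0$, and assume the following.*

(i) *Inside each increasing section, $Z=0$ and $Z_p>0>Z_q$. At its two ends, $Z_p>Z_q$.*

(ii) *Inside each horizontal section, $w<w_0$. If $\mathbf s$ is horizontal on $[t_j,t_k]$, where $j<k$ and $t_j$ or $t_k$ is a turning point, then*
$$\int_{x(t_j)}^{x(t_k)}Z_p\,dq>Z(\mathbf s(t_k))-Z(\mathbf s(t_j)). \tag{2}$$

(iii) *Inside each vertical section, $w>w_0$. If $\mathbf s$ is vertical on $[t_j,t_k]$, where $j<k$ and $t_j$ or $t_k$ is a turning point, then*
$$\int_{y(t_j)}^{y(t_k)}Z_q\,dp<Z(\mathbf s(t_k))-Z(\mathbf s(t_j)). \tag{3}$$

(iv) *At a turn from horizontal to vertical, $Z\ge0$. At a turn from vertical to horizontal, $Z\le0$. In either case, $Z_p>0>Z_q$ if $Z=0$.*

*Then there is a $\delta>0$ such that every offer curve $\tilde{\mathbf s}=\mathbf s+h\mathbf e$ with the same ends as $\mathbf s$, and within distance $\delta$ of it, satisfies*
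$$v(\mathbf s)-v(\tilde{\mathbf s})\ge\frac\delta2\int_0^T h(t)^2\,dt. \tag{4}$$
*In particular, $\mathbf s$ is a strict local maximizer among such curves.*

This is Theorem 6 of [3], with the stronger conclusion (4) and with three conventions written out.

- The printed condition (i) refers only to open intervals, but it is applied at an end point to obtain [3, (14)]. Example 1 shows that a condition at the ends is needed.
- The proof in [3] identifies the change in $v$ with an area integral. This presupposes common ends, or ends joined by arcs that contribute nothing. Example 2 shows that some such restriction is needed, and section 4 treats the second possibility.
- Continuity of $Z$ and of its derivatives along closed sections is used in [3, (20), (21), (24)]. This is the role of our Assumption 1, which is relaxed in section 4.

*Proof.* Let $\mathcal J$ be the family of the following closed intervals, which may have length zero:

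(A) the single points of the increasing sections;

(B) the intervals $[u,b]$, $a\le u\le b$, where $[a,b]$ is a horizontal run with $b<T$;

(C) the intervals $[a,u]$, $a\le u\le b$, where $[a,b]$ is a vertical run with $a>0$.

When intervals are identified with their pairs of end points, $\mathcal J$ is compact. For $J=[c,d]$ and small $r$, consider the average
$$m(J,r)=\int_0^1 z(c+\theta(d-c),r)\,d\theta .$$
By Assumption 1, both $m$ and $m_r$ are continuous in $(c,d,r)$, including where $c=d$.

*Step* 1. We claim that every $J\in\mathcal J$ satisfies
$$m(J,0)\ge0,\qquad\text{and}\qquad m_r(J,0)>0\ \text{ if }\ m(J,0)=0. \tag{5}$$

If $J$ is a point, it belongs to an increasing section or is a turn from horizontal to vertical. Then (5) follows from (i) or (iv).

Otherwise $|J|\,m(J,0)$ equals $w_0-w(u)$ in case (B) and $w(u)-w_0$ in case (C). By (ii) and (iii) this is nonnegative, and it can vanish only if $u$ is one of the $t_i$. In that event (2) or (3) applies to $J$. The right side of (2) is $\int_JZ_q\,dt$, and the right side of (3) is $\int_JZ_p\,dt$. So each inequality says that $\int_J(Z_p-Z_q)\,dt>0$, which is $m_r(J,0)>0$.

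*Step* 2. There is a $\delta>0$ such that
$$m(J,r)\ge\delta r\qquad\text{for all } J\in\mathcal J \text{ and } 0<r\le\delta. \tag{6}$$

If not, there are $J_n\in\mathcal J$ and $0<r_n\le1/n$ with $m(J_n,r_n)<r_n/n$. Passing to a subsequence, let $J_n\to J\in\mathcal J$. Then $m(J,0)\le0$. Since $m(J_n,0)\ge0$, the mean value theorem gives $\rho_n\in(0,r_n)$ with $m_r(J_n,\rho_n)<1/n$. Hence $m_r(J,0)\le0$ as well, contradicting (5).

*Step* 3. Reduce $\delta$, if necessary, so that (1) holds for curves within distance $\delta$ of $\mathbf s$. For such a curve $|h|\le\delta$. Let $E_r=\{t:h(t)\ge r\}$, where $0<r\le\delta$.

By Lemma 1(a), and because $h(0)=h(T)=0$, the intersection of $E_r$ with a run is either empty or an interval of type (B) or (C). Every other point of $E_r$ is of type (A). Thus (6) gives $\int_{E_r}z(t,r)\,dt\ge\delta r|E_r|$, and by Fubini's theorem,
$$\int_{\{h>0\}}\int_0^{h(t)}z\,dr\,dt=\int_0^\delta\!\!\int_{E_r}z\,dt\,dr\ge\delta\int_0^\delta r|E_r|\,dr=\frac\delta2\int_{\{h>0\}}h^2\,dt .$$

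For the set $\{h<0\}$, replace $h$ by $-h$ and $z(t,r)$ by $-z(t,-r)$. This preserves $z_r(t,0)$ and the inner integral in (1). It reverses the signs of $z(t,0)$ and $w-w_0$, and the monotonicity in Lemma 1(a). The same three steps therefore apply with "horizontal" and "vertical" interchanged. Taking the smaller of the two values of $\delta$ and adding the two estimates, we obtain (4) from (1). ∎

## 4. Conditions at the ends of the curve.

In applications an offer curve usually crosses the whole of $\Psi$, and $Z$ may jump at the boundary. The proof in [3] does not discuss this. We give two adaptations of the argument.

The first keeps the ends fixed. It is intended for a horizontal or vertical first section that begins with a segment outside $\Psi$. Since $w$ is constant on that segment, (ii) or (iii) then forces $w(0)\ne w_0$.

PROPOSITION 3. *Suppose that $M\ge2$, that the first section is horizontal or vertical, and that $w(0)\ne w_0$. Theorem 2 remains true if, for $t\in[0,t_1)$, differentiability of $Z$ near $\mathbf s(t)$ is weakened to continuity of $Z$ at $\mathbf s(t)$ for almost every $t$. Inequalities (2) and (3) are then not needed for $j=0$. The same applies to the last section when $w(T)\neq w_0$.*

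*Proof.* Any $J\in\mathcal J$ that meets $[0,t_1)$ has positive length and $m(J,0)>0$. Since $Z$ is bounded near $\mathbf s$, dominated convergence shows that $m$ is continuous at $(J,0)$. So $J$ cannot be the limit in Step 2, and that step uses derivatives only near the limit. ∎

The second adaptation lets the ends move. Call an end of $\mathbf s$ *free* if competitors may have that end anywhere on a short regular $C^1$ arc $\Gamma$ through it, where $\psi$ is constant on $\Gamma$ and the slope of $\Gamma$ lies in $[-\infty,0]$. In Assumption 1, $Z$ is now continued across $\Gamma$ from the side containing $\mathbf s$.

The main instance is an arc of the boundary of $\Psi$, since the parts of a curve outside $\Psi$ contribute nothing to $v$. Another is a piece of the line $p=p_M$ on which $\psi$ is constant.

If the section at a free end is horizontal, let $\kappa$ be the value there of $|dq/dp|$ along $\Gamma$. If it is vertical, let $\kappa=|dp/dq|$. We require $\kappa$ to be finite.

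THEOREM 4. *Let one or both ends of $\mathbf s$ be free. At each free end, suppose that $w=w_0$, and that $Z_p>0>Z_q$ if $Z=0$. Suppose that the hypotheses of Theorem 2 hold when each free end is counted as a turning point and the value of $Z$ there is multiplied by $\kappa$ in (2) and (3). Then $v(\tilde{\mathbf s})\le v(\mathbf s)$ for all competitors close enough to $\mathbf s$.*

*Proof.* We describe the changes at a free final end. Those at a free initial end are symmetric.

Prolong $\mathbf s$ a little across $\Gamma$. If the last section is horizontal or vertical, continue in a straight line. Otherwise follow the locus $Z=0$, which is increasing by the implicit function theorem. Prolong $\tilde{\mathbf s}$ by a translate of the same arc, and stop both curves at a fixed $T'>T$. Parts (a) and (b) of Lemma 1 still hold. Since $d\psi=0$ along $\Gamma$, Green's theorem for the region bounded by $\mathbf s$, $\tilde{\mathbf s}$, and $\Gamma$ gives (1) on $[0,T']$, with the points beyond $\Gamma$ omitted from the integral. On an increasing section the estimate (6) is pointwise, so the contribution remains nonnegative.

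Suppose instead that $\mathbf s$ ends with a run $[a,T]$. The line $t\mapsto\mathbf s(t)+r\mathbf e$ meets $\Gamma$ at $t=\beta(r)$, where $\beta$ is $C^1$ and $\beta(0)=T$. We have $\beta'(0)=1-\kappa$ for a horizontal run and $\beta'(0)=\kappa-1$ for a vertical run.

Allow $b=T$ in (B). For the intervals $J$ of this run, redefine $m(J,r)$ as the average of $z(\cdot,r)$ over the image of $J$ under the increasing affine map from $[a,T]$ onto $[a,\beta(r)]$. (If $a=0$ is also free, it moves in the same way.) These images include every nonempty set $E_r\cap[a,\beta(r)]$, and $m$ and $m_r$ remain continuous. Steps 2 and 3 therefore apply once (5) is checked.

If $J$ has positive length, then $m(J,0)\ge0$ as before, with equality only if both ends of $J$ are among the $t_i$. In that case $|J|\,m_r(J,0)$ is $\int_Jz_r(t,0)\,dt$ plus the terms due to the motion of the ends of $J$. A fixed end contributes nothing. Neither does an end $t_i$ inside the run, because $w$ has an extremum there and so $z(t_i,0)=0$. The end $T$ contributes $\beta'(0)Z(\mathbf s(T))$. Thus $m_r(J,0)>0$ is exactly the weighted form of (2) or (3).

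For a point $J=\{a\}$ with $a>0$, nothing changes. For $J=\{T\}$, the inequality $m(J,0)\ge0$ follows by continuity, and $m_r(J,0)$ is $Z_p-\kappa Z_q$ or $\kappa Z_p-Z_q$, according as the run is horizontal or vertical. Both are positive if $Z=0$. The substitution used for $\{h<0\}$ changes the signs of both $\beta'(0)$ and $z(t,0)$, so these formulas hold on both sides of $\mathbf s$. ∎

The inequalities for $w$ show that a free end contributes a nonnegative term to the right side of (2) and a nonpositive term to that of (3). Hence the unweighted inequalities imply the weighted ones when $\kappa\le1$. This is the case for the curve EF in [3, section 5], where $\kappa=\psi_q/\psi_p\approx0.55$ at the reported final point.

## 5. Examples.

In the first two examples, $q_M=2$, $p_M=1$, and $\psi=(1+q+p)/5$, so the whole rectangle lies in $\Psi$. The curve $\mathbf s$ is the diagonal from $(0,0)$ to $(1,1)$. Then $t=q+p$, $r=(p-q)/2$, $Z=-R_r/5$, and $v=\frac15\int R\,dt$.

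*Example* 1 (the ends of an increasing section). Take $R=r^3-(t-1)^2r^2$. On $\mathbf s$ we have $Z=0$ and $Z_p=-Z_q=(t-1)^2/5$. With $M=2$ and $t_1=1$, every printed hypothesis of [3, Theorem 6] holds. For $0<\epsilon<1$, the displacement $h(t)=\frac12\max(\epsilon-|t-1|,0)$ defines an offer curve with the same ends as $\mathbf s$, and
$$5\,\bigl(v(\tilde{\mathbf s})-v(\mathbf s)\bigr)=\frac{\epsilon^4}{16}-\frac{\epsilon^5}{60}>0 .$$
So $\mathbf s$ is not locally optimal, and the last sentence of condition (i) cannot be omitted.

*Example* 2 (common ends). Take $R=1-r^2$. Then $Z=(p-q)/5$, and Theorem 2 applies. The class of curves in [3] allows the final point to lie anywhere on $p=p_M$. Appending the segment from $(1,1)$ to $(1+\epsilon,1)$ increases $v$, because $R>0$ and $\psi_q>0$ there. Thus the hypotheses do not give local optimality in that whole class.

*Example* 3 (the weight at a free end). Move the origin to the center of a large rectangle. Let $\psi$ be $(1+2q+p)/2$ truncated to $[0,1]$, and let $R=-7q^2-4qp$, so that $Z=-3q-2p$ on $\Psi$. The vertical segment $\mathbf s$ from $(0,-1)$ to $(0,1)$ crosses $\Psi$, and both its ends are free, with $\kappa=2$.

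Along this segment $w=1-p^2$, and the unweighted inequality (3) reads $-6<-4$, which is true. Yet $v(\mathbf s)=0$, while the vertical segment crossing $\Psi$ at $q=\epsilon$ has value $\epsilon^2$. The weighted inequality reads $-6<-8$, which is false. The weight in Theorem 4 therefore cannot be dropped.
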